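\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\Eop}{\operatorname{E}}
\newcommand{\Pop}{\operatorname{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lphi}{\underline{\phi}}
\newcommand{\uphi}{\overline{\phi}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Stochastic Games under Monotone Additive Criteria]{A Minimax Theorem for Stochastic Games under All Monotone Additive Risk Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study zero-sum stochastic games on Borel spaces with bounded reward. The accumulated reward is evaluated by an arbitrary criterion which respects stochastic dominance and is additive for independent sums. These criteria are the mixtures of exponential certainty equivalents. In general they are not of expected utility type, and already the one-stage game may have no value. We prove that the long-run average game nevertheless has a uniform value and optimal policies for every such criterion, as soon as the ordinary risk-sensitive games have a value which is constant and uniform in the initial state. The value is given by a formula in the ordinary risk-sensitive values. The optimal policies remain in equilibrium when the two players use different criteria. The proof rests on a complete description of what one policy can guarantee for all risk parameters, of both signs, at the same time. It also shows that every irreducible finite game has one pair of policies which is a saddle point for all small risk parameters. For finite games without ergodicity we determine exactly the criteria under which a value always exists.
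\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Risk-sensitive stochastic games, monotone additive statistics, ergodic reward, uniform value, minimax theorem.}

\section{Introduction}\label{sec:intro}\noindent
This paper deals with two-person zero-sum stochastic games in which the players care about the risk of the long-run reward. The standard way to model this is the exponential certainty equivalent
$$\rho_\gamma(Y)=\frac1\gamma\ln\Eop e^{\gamma Y},$$
where $\rho_0$ is the expectation and $\rho_{-\infty}$, $\rho_\infty$ are the essential infimum and supremum. Two properties make it suitable for long-run problems: it is monotone with respect to stochastic dominance, and it is additive for independent summands. A function of the distribution of a bounded random variable which has these two properties and maps each constant to itself is called a {\em monotone additive statistic}. By \cite[Theorem 1]{mpst} (see also \cite{gklt}) these statistics are exactly the mixtures
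\begin{equation}\label{eq:mas}
\Phi_\mu(Y)=\int\rho_\gamma(Y)\,\mu(d\gamma),
\end{equation}
where $\mu$ is a probability measure on $\Rb=[-\infty,\infty]$. Mixtures describe, for instance, a player who weighs the mean against a risk measure, or who fears large losses and is also attracted by large gains. For a single $\gamma$ the exponential moment is bilinear in the randomized actions, which gives a minimax theorem and a Shapley equation. For a mixture both are lost. Equilibria may fail to exist for preferences outside expected utility \cite{cr}, and under \eqref{eq:mas} even a $2\times2$ matrix game need not have a value.

For one fixed $\gamma$ the long-run game is well studied. It is solved for small $|\gamma|$ under ergodicity conditions in \cite{bg} on a countable state space and by B\"auerle and Rieder \cite{br} on Borel spaces. Finite state spaces are treated in \cite{cchh,cggz} and unbounded costs in \cite{ggpp}. In these games the two players necessarily have opposite attitudes to risk, and the optimal policies change with $\gamma$, as the example in \cite{br} shows. Less is known about several parameters at once. For finite Markov decision processes it is shown in \cite{bps} that some risk-neutral optimal policy stays optimal for all small $\gamma$ of a given sign. Strategies which are asymptotically optimal for all exponential moments occur in information theory \cite{mer}. The mean and the worst case, i.e.\ $\gamma=0$ and $\gamma=-\infty$, are combined in \cite{bfrr} for games on finite graphs. We know of no result on the value of a stochastic game under a general criterion \eqref{eq:mas}.

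Here we show that the minimax theorem returns in the long run. Suppose that for every $\gamma$ in an interval $\Gamma\ni0$ the ordinary risk-sensitive game has a long-run value $\phi(\gamma)$, uniformly in the initial state. This holds with $\Gamma=\Rb$ for all irreducible finite games, and it covers the model of \cite{br}. Our main result, Theorem \ref{theo:main}, states that for every $\mu$ on $\Gamma$ the game with criterion $\Phi_\mu$ has optimal policies and the uniform value
$$\max_{\psi\le\phi}\int_{\{\gamma<0\}}\psi\,d\mu\;+\;\mu(\{0\})\,\phi(0)\;+\;\min_{\psi\ge\phi}\int_{\{\gamma>0\}}\psi\,d\mu .$$
The maximum is over concave and the minimum over convex functions of $1/|\gamma|$. Thus each player selects the shape of the tail which is bad for him, and the mean is not affected. Moreover, a player's policy depends only on his own criterion, and the two policies form an equilibrium whatever the two criteria are. In particular the attitudes to risk need not be opposite. We also show that one pair of policies is a saddle point for a whole interval of parameters if and only if $\gamma\phi(\gamma)$ is convex there. In irreducible finite games this is always so near $0$. The policies have to depend on the history: Markovian policies are in general not even $\eps$-optimal. Finally, without any ergodicity, all finite games have a value under $\Phi_\mu$ if and only if $\mu$ is concentrated on $[-\infty,0)$, on $\{0\}$ or on $(0,\infty]$.

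The construction uses two known devices. Negative parameters are reconciled with each other by Blackwell's approachability method \cite{bl} with exponential weights (see \cite{cbl}), applied here to exponential moments. A non-negative parameter is added by falling back on a cautious policy when the accumulated reward gets too low, as is done for the mean in \cite{bfrr}. The key observation is that this fall-back costs nothing in the upper tail either. Hence a player can mix policies for all positive parameters without damaging his lower tail.

Section \ref{sec:model} contains the model. In Section \ref{sec:sim} we determine, for an arbitrary game, what one policy can guarantee for all parameters at once. In Section \ref{sec:erg} we prove the main theorem and revisit the example of \cite{br}. Section \ref{sec:fin} treats finite games without ergodicity.

\section{Model Formulation}\label{sec:model}\noindent
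The state space $\mathbb{E}$ and the action spaces $\mathbb{A}$ and $\mathbb{B}$ are Borel spaces. In state $x$ the players simultaneously choose $a\in\mathbb{A}_x$ and $b\in\mathbb{B}_x$. Both action correspondences have a measurable graph and admit a measurable selection. Player 2 pays $r(x,a,b)\in[0,\bar r]$ to player 1, where $r$ is measurable and $\bar r>0$. The next state is drawn from a transition kernel $Q(\cdot|x,a,b)$. The game is called {\em finite} if $\mathbb{E}$, $\mathbb{A}$ and $\mathbb{B}$ are finite.

Both players observe states and actions. A {\em policy} $\pi$ of player 1 is a sequence of stochastic kernels which assign to each history $(x_0,a_0,b_0,\ldots,x_n)$ a distribution on $\mathbb{A}_{x_n}$. Policies $\sigma$ of player 2 are defined likewise. We write $\Pop_x^{\pi\sigma}$ for the law of the play started in $x$, $\mathcal{F}_n$ for the $\sigma$-algebra generated by the history up to $X_n$, and $R_n:=\sum_{k=0}^{n-1}r(X_k,A_k,B_k)$. A player {\em starts} a policy at time $m$ if he applies it to the history from $X_m$ on. He may also {\em mix} countably many policies $\pi^i$ with weights $q_i$: by Kuhn's theorem (see \cite{au}) there is a policy $\pi$ with $\Pop_x^{\pi\sigma}=\sum_iq_i\Pop_x^{\pi^i\sigma}$ for all $x$ and $\sigma$.

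With distributions taken under $\Pop_x^{\pi\sigma}$, let
$$V_{n\pi\sigma}(x,\gamma):=\rho_\gamma(R_n),\qquad V_{n\pi\sigma}(x,\mu):=\Phi_\mu(R_n).$$
Suppose that player 1 maximizes $\Phi_\mu(R_n)$ and player 2 minimizes $\Phi_\nu(R_n)$. Since $\rho_{-\gamma}(-Y)=-\rho_\gamma(Y)$, this means that each player maximizes an arbitrary monotone additive statistic of his own gain. We call $(\pi^*,\sigma^*)$ a {\em uniform equilibrium} for $(\mu,\nu)$ with payoffs $(j_1,j_2)\in\R^2$ if, uniformly in $x$,
\begin{align*}
\lim_{n\to\infty}\frac1nV_{n\pi^*\sigma^*}(x,\mu)&=\lim_{n\to\infty}\frac1n\sup_\pi V_{n\pi\sigma^*}(x,\mu)=j_1,\\
\lim_{n\to\infty}\frac1nV_{n\pi^*\sigma^*}(x,\nu)&=\lim_{n\to\infty}\frac1n\inf_\sigma V_{n\pi^*\sigma}(x,\nu)=j_2 .
\end{align*}
For $\mu=\nu$ we speak of a {\em uniform saddle point} and call $j_1=j_2$ the {\em uniform value}. Such a pair is in particular a saddle point for the payoff $\limsup_n\frac1nV_{n\pi\sigma}(x,\mu)$, and also for the $\liminf$.

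Exchanging the players and replacing $r$ by $\bar r-r$ and $\gamma$ by $-\gamma$ turns a statement on player 1 into one on player 2. We refer to this as {\em symmetry}. Monotonicity is always meant in the weak sense.

Let $\tau:=1/|\gamma|\in[0,\infty)$ denote the risk tolerance. A function $\psi$ on a subinterval of $[-\infty,0)$ is {\em $\tau$-concave} if it is a concave function of $\tau$, where the value $-\infty$ is allowed. In the same way we define {\em $\tau$-convex} functions on subintervals of $(0,\infty]$, allowing the value $+\infty$. The involution $f(s)\mapsto sf(1/s)$ preserves convexity on $(0,\infty)$. Hence, for real $\gamma$ and real-valued $\psi$, each of the two properties means that $\gamma\mapsto\gamma\psi(\gamma)$ is convex.

\begin{lemma}\label{lem:rho}
Let $Y$ be a random variable with values in $[0,b]$.
\begin{itemize}
\item[a)] The function $\gamma\mapsto\rho_\gamma(Y)$ is increasing on $\Rb$, $\tau$-concave on $[-\infty,0)$ and $\tau$-convex on $(0,\infty]$. Moreover, $\gamma\mapsto\gamma\rho_\gamma(Y)$ is $b$-Lipschitz on $\R$.
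\item[b)] Let $Y'$ be bounded and measurable with respect to a $\sigma$-algebra $\mathcal{G}$. If $\rho_\gamma$ of the conditional law of $Y$ given $\mathcal{G}$ is a.s.\ at least $Y'$, then $\rho_\gamma(Y)\ge\rho_\gamma(Y')$.
\item[c)] Let the law of $Y$ be a mixture of the laws of variables $Y_i$ with weights $q_i>0$. Then $\rho_\gamma(Y)\ge\inf_i\rho_\gamma(Y_i)$ for all $\gamma$. For every $i$ we have $\rho_0(Y)\ge q_i\rho_0(Y_i)$ and $\rho_\gamma(Y)\ge\rho_\gamma(Y_i)+\gamma^{-1}\ln q_i$ for $\gamma\in(0,\infty]$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\ln\Eop e^{\gamma Y}$ is convex, vanishes at $0$ and has its derivative in $[0,b]$. Together with the continuity of $\rho_\gamma(Y)$ on $\Rb$ this gives a). Part b) follows by conditioning on $\mathcal{G}$. For $\gamma=\infty$ note that $\{Y>Y'-\eps\}$ has a.s.\ positive conditional probability. Part c) is immediate from the definition.
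\end{proof}

The amounts which a policy secures from all initial states are
$$\lV_{n\pi}(\gamma):=\inf_{x,\sigma}V_{n\pi\sigma}(x,\gamma),\qquad \uV_{n\sigma}(\gamma):=\sup_{x,\pi}V_{n\pi\sigma}(x,\gamma).$$
After any history the continuation of $\sigma$ is again a policy. So if $\pi''$ follows $\pi$ up to time $m$ and then starts $\pi'$, Lemma \ref{lem:rho} b) yields
\begin{equation}\label{eq:super}
\lV_{m+n,\pi''}(\gamma)\ge\lV_{m\pi}(\gamma)+\lV_{n\pi'}(\gamma),\qquad\gamma\in\Rb .
\end{equation}
By Fekete's lemma and symmetry the limits
\begin{equation}\label{eq:phi}
\lphi(\gamma):=\lim_{n\to\infty}\frac1n\sup_\pi\lV_{n\pi}(\gamma),\qquad
\uphi(\gamma):=\lim_{n\to\infty}\frac1n\inf_\sigma\uV_{n\sigma}(\gamma)
\end{equation}
exist, and the first one is a supremum over $n$. We have $0\le\lphi\le\uphi\le\bar r$. By Lemma \ref{lem:rho} a) both functions are increasing, and $\gamma\lphi(\gamma)$ and $\gamma\uphi(\gamma)$ are $\bar r$-Lipschitz on $\R$.

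\section{Simultaneous Guarantees}\label{sec:sim}\noindent
In this section the game is arbitrary. Let $G\subset\Rb$ and $u:G\to[-\infty,\infty)$. We say that $\pi$ {\em guarantees} $u$ on $G$ if
$$\liminf_{n\to\infty}\frac1n\lV_{n\pi}(\gamma)\ge u(\gamma)\quad\mbox{for all }\gamma\in G.$$
Likewise $\sigma$ guarantees $u:G\to(-\infty,\infty]$ if $\limsup_n\frac1n\uV_{n\sigma}\le u$ on $G$. If $\pi$ guarantees a real-valued $u$ on a finite set $F$, then for every $\eps>0$ there is a constant $C$ with
\begin{equation}\label{eq:alln}
\lV_{n\pi}(\gamma)\ge n\big(u(\gamma)-\eps\big)-C\quad\mbox{for all }n\ge0,\ \gamma\in F.
\end{equation}
We first reduce the problem to finitely many parameters and one horizon.

\begin{lemma}\label{lem:diag}
Let $G$ be finite or countable and $u:G\to\R$. Suppose that for every finite $F\subset G$ and every $\eps>0$ there are $N\ge1$ and $\pi$ with $\lV_{N\pi}\ge N(u-\eps)$ on $F$. Then player 1 can guarantee $u$ on $G$.
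\end{lemma}

\begin{proof}
Take finite sets $F_k\uparrow G$ and let $N_k,\pi^k$ belong to $F_k$ and $\eps=1/k$. Play in phases $k=1,2,\ldots$. Phase $k$ consists of $kN_{k+1}$ blocks of length $N_k$, and in each of them $\pi^k$ is started anew. If $n$ lies in phase $k+1$, the current block has length $N_{k+1}\le n/k$. Hence, for fixed $l$, all but $o(n)$ of the first $n$ stages lie in completed blocks of phases $k\ge l$. From \eqref{eq:super} and $r\ge0$ we get $\liminf_n\frac1n\lV_{n\pi}\ge u-1/l$ on $F_l$. Now let $l\to\infty$.
\end{proof}

In particular, for each single $\gamma$ player 1 can guarantee $\lphi(\gamma)$. Next we treat several negative parameters.

\begin{lemma}\label{lem:neg}
Let $\psi\le\lphi$ be $\tau$-concave on $[-\infty,0)$ and let $F\subset[-\infty,0)$ be a finite set on which $\psi$ is finite. Then player 1 can guarantee $\psi$ on $F$.
\end{lemma}

\begin{proof}
{\em Case 1: $F=\{\gamma_1,\ldots,\gamma_k\}\subset(-\infty,0)$.} Let $K$ be the convex hull of $F$ and put $c_i:=\gamma_i\psi(\gamma_i)$. Since $\gamma\psi(\gamma)$ is convex on $K$, every probability vector $p$ satisfies
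\begin{equation}\label{eq:jensen}
\sum_ip^ic_i\ge\hat\gamma\,\psi(\hat\gamma)\ge\hat\gamma\,\lphi(\hat\gamma),\qquad\mbox{where }\hat\gamma=\sum_ip^i\gamma_i .
\end{equation}
Fix $\delta>0$. There are a block length $L$ and policies $\pi^\gamma$, piecewise constant in $\gamma\in K$, such that
\begin{equation}\label{eq:block}
\ln\Eop_x^{\pi^\gamma\sigma}e^{\gamma R_L}\le L\big(\gamma\lphi(\gamma)+\delta/2\big)\quad\mbox{for all }x,\sigma\mbox{ and }\gamma\in K.
\end{equation}
Indeed, by \eqref{eq:phi} this can be achieved with $\delta/4$ in place of $\delta/2$ on a finite grid of mesh at most $\delta/(8\bar r)$. For a fixed policy both sides are $L\bar r$-Lipschitz in $\gamma$, so we may use the policy of a nearest grid point.

Put $B:=\max_i(|\gamma_i|\bar r+|c_i|)$ and $\eta:=\delta/(LB^2)$, and define
$$Z_j^i:=\gamma_iR_{jL}-jLc_i,\qquad H_j:=\frac1\eta\ln\sum_ie^{\eta Z_j^i},\qquad p_j^i:=e^{\eta(Z_j^i-H_j)} .$$
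Let $\pi^\circ$ be the policy which at each time $jL$ starts $\pi^{\hat\gamma_j}$, where $\hat\gamma_j:=\sum_ip_j^i\gamma_i$. We have $|Z^i_{j+1}-Z^i_j|\le LB$. Hoeffding's lemma for the probability vector $p_j$ and \eqref{eq:jensen} give
\begin{align*}
H_{j+1}-H_j&=\frac1\eta\ln\sum_ip_j^ie^{\eta(Z_{j+1}^i-Z_j^i)}\le\sum_ip_j^i(Z_{j+1}^i-Z_j^i)+\frac{\eta L^2B^2}{2}\\
&\le\hat\gamma_j\big(R_{(j+1)L}-R_{jL}\big)-L\hat\gamma_j\lphi(\hat\gamma_j)+\frac{L\delta}2 .
\end{align*}
By \eqref{eq:block} we obtain $\Eop_x^{\pi^\circ\sigma}[e^{H_{j+1}}|\mathcal{F}_{jL}]\le e^{H_j+L\delta}$. Note that $Z_j^i\le H_j$ and $H_0=\eta^{-1}\ln k$. Since the reward is bounded, there is a constant $C$ with
\begin{equation}\label{eq:hedge}
\Eop_x^{\pi^\circ\sigma}e^{\gamma R_n}\le Ce^{n(\gamma\psi(\gamma)+\delta)}\quad\mbox{for all }n,x,\sigma\mbox{ and }\gamma\in F .
\end{equation}
As $\delta$ is arbitrary, Lemma \ref{lem:diag} applies.

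{\em Case 2: $F=F'\cup\{-\infty\}$ with $F'\subset(-\infty,0)$.} We may assume $F'\ne\emptyset$. Put $m:=\psi(-\infty)$ and fix $\eps>0$. Concavity gives $\liminf_{\gamma\to-\infty}\psi(\gamma)\ge m$. Choose $\kappa$ so large that
$$\psi(-\kappa)\ge m-\eps\qquad\mbox{and}\qquad\kappa\eps\ge2+\max_{\gamma\in F'}|\gamma\psi(\gamma)| .$$
Let $\pi^\circ$ satisfy \eqref{eq:hedge} on $F'\cup\{-\kappa\}$, where $\delta\le1$ and $\delta\le\eps|\gamma|$ for $\gamma\in F'$. For a horizon $n$ let $\pi$ follow $\pi^\circ$ until
$$T:=\inf\{t:R_t<tm-2\eps n\}$$
and then start a policy which guarantees $m$ for the single parameter $-\infty$. Since $R_T\ge R_{T-1}$, inequality \eqref{eq:alln} shows that $R_n\ge n(m-3\eps)-C'$ a.s., with $C'$ independent of $n,x,\sigma$.

For $t\le n$, Markov's inequality and \eqref{eq:hedge} at $-\kappa$ yield
$$\Pop_x^{\pi^\circ\sigma}(R_t<tm-2\eps n)\le Ce^{\kappa(tm-2\eps n)+t(1-\kappa\psi(-\kappa))}\le Ce^{-n(\kappa\eps-1)} .$$
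Summing over $t$ we get $\Pop_x^{\pi^\circ\sigma}(T\le n)\le Ce^{-n(\kappa\eps-2)}\le Ce^{n\gamma\psi(\gamma)}$ for $\gamma\in F'$. The policies $\pi$ and $\pi^\circ$ agree before $T$, and $e^{\gamma R_n}\le1$. Therefore
$$\Eop_x^{\pi\sigma}e^{\gamma R_n}\le\Eop_x^{\pi^\circ\sigma}e^{\gamma R_n}+\Pop_x^{\pi^\circ\sigma}(T\le n)\le2Ce^{n(\gamma\psi(\gamma)+\delta)},\qquad\gamma\in F'.$$
For large $n$ we thus have $\lV_{n\pi}\ge n(\psi-4\eps)$ on $F$, and Lemma \ref{lem:diag} applies again.
\end{proof}

The next lemma says that a non-negative parameter is never in conflict with the negative ones.

\begin{lemma}\label{lem:pos}
Suppose that player 1 can guarantee a real-valued $u$ on a finite set $F\subset[-\infty,0)$, and let $\theta\in[0,\infty]$. Then one policy guarantees both $u$ on $F$ and $\lphi(\theta)$ at $\theta$.
\end{lemma}

\begin{proof}
Fix $\eps>0$ and put $m:=\lphi(\theta)-\eps$. Since $u\le\lphi$ on $F$ and $\lphi$ is increasing, we have $m\ge u-\eps$ on $F$. Let $\pi^-$ satisfy \eqref{eq:alln}, and choose $L$ and $\pi^+$ with $\lV_{L\pi^+}(\theta)\ge Lm$. For a horizon $n=JL$ define
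$$S_j:=R_{jL}-jLm,\qquad T:=\inf\{j:S_j<-\eps n\},\qquad T':=T\wedge J .$$
The increments of $(S_j)$ are bounded in absolute value by $b:=L(\bar r+|m|)$. Let $\pi$ start $\pi^+$ at each time $jL$ with $j<T$, and let it start $\pi^-$ at time $TL$. All estimates below hold under $\Pop_x^{\pi\sigma}$, uniformly in $x$ and $\sigma$.

Let $\gamma\in F$. From $S_{T'}\ge-\eps n-b$ we get
$$R_{T'L}\ge T'L\big(u(\gamma)-\eps\big)-\eps n-b .$$
Given $\mathcal{F}_{T'L}$, the certainty equivalent $\rho_\gamma$ of $R_n-R_{T'L}$ is at least $(n-T'L)(u(\gamma)-\eps)-C$. Lemma \ref{lem:rho} b) yields
$$\rho_\gamma(R_n)\ge n\big(u(\gamma)-2\eps\big)-b-C .$$
For the parameter $\theta$ there are three cases.

{\em Case 1: $0<\theta<\infty$.} By the choice of $\pi^+$ the process $(e^{\theta S_{j\wedge T}})$ is a submartingale. The stopped paths contribute almost nothing to its expectation:
$$1\le\Eop e^{\theta S_{T'}}\le\Eop\big[e^{\theta S_J};\,T>J\big]+e^{-\theta\eps n}.$$
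For large $n$ this gives $\Eop e^{\theta S_J}\ge\frac12$, i.e.\ $\rho_\theta(R_n)\ge nm-\theta^{-1}\ln2$.

{\em Case 2: $\theta=0$.} Now $(S_{j\wedge T})$ is a submartingale. Azuma's inequality gives $\Pop(T\le J)\le\exp(-\eps^2L^2J/(2b^2))$. On $\{T>J\}$ we have $R_n\ge n(m-\eps)$. Hence $\Eop R_n\ge n(m-\eps)-n\bar r\Pop(T\le J)$.

{\em Case 3: $\theta=\infty$.} As long as $\pi^+$ is used, the event $\{S_{j+1}-S_j>-\eps L\}$ has positive conditional probability. So with positive probability it occurs for all $j<J$. Then $T>J$ and $R_n\ge n(m-\eps)$, which shows $\rho_\infty(R_n)\ge n(m-\eps)$.

For large $J$ we obtain in all cases $\lV_{n\pi}(\theta)\ge n(\lphi(\theta)-3\eps)$ and $\lV_{n\pi}\ge n(u-3\eps)$ on $F$. Lemma \ref{lem:diag} completes the proof.
\end{proof}

We can now describe everything that a single policy achieves.

\begin{theorem}\label{theo:sim}
In every game the following holds.
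\begin{itemize}
\item[a)] Player 1 can guarantee $u:\Rb\to[-\infty,\infty)$ if and only if $u\le\lphi$ on $[0,\infty]$ and there is a $\tau$-concave $\psi$ with $u\le\psi\le\lphi$ on $[-\infty,0)$.
\item[b)] Player 2 can guarantee $u:\Rb\to(-\infty,\infty]$ if and only if $u\ge\uphi$ on $[-\infty,0]$ and there is a $\tau$-convex $\psi$ with $\uphi\le\psi\le u$ on $(0,\infty]$.
\end{itemize}
In both parts $\psi$ can be chosen increasing and with values in $[0,\bar r]$.
\end{theorem}

\begin{proof}
By symmetry it is enough to prove a). Let $\pi$ guarantee $u$ and put $\psi:=\liminf_n\frac1n\lV_{n\pi}$. Then $u\le\psi\le\lphi$ on $\Rb$. Infima and lower limits of concave functions are concave. By Lemma \ref{lem:rho} a) the function $\psi$ is therefore $\tau$-concave on $[-\infty,0)$. It is also increasing and has values in $[0,\bar r]$.

Conversely, let $\psi$ be given. Put $\chi:=\psi$ on $[-\infty,0)$ and $\chi:=\lphi$ on $[0,\infty]$. Consider a finite set $F\cup\{\theta_0,\ldots,\theta_k\}$, where $F\subset\{\psi>-\infty\}$, $k\ge1$ and $0=\theta_0<\ldots<\theta_k\le\infty$. By Lemmas \ref{lem:neg} and \ref{lem:pos} there are policies $\pi^i$ which guarantee $\psi$ on $F$ and $\lphi(\theta_i)$ at $\theta_i$. Mix them with the weights $q_0=1-\eps$ and $q_1=\ldots=q_k=\eps/k$. By Lemma \ref{lem:rho} c) the mixture guarantees $\chi$ on $F\cup\{\theta_1,\ldots,\theta_k\}$ and $(1-\eps)\chi(0)$ at $0$.

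By Lemma \ref{lem:diag} player 1 can thus guarantee $\chi$ on any countable set $G$. Let $G$ contain the rationals, $\pm\infty$ and the endpoints of the interval $\{\psi>-\infty\}$. At a point $\gamma\notin G$ either $\chi(\gamma)=-\infty$ or $\chi$ is continuous. Since $\liminf_n\frac1n\lV_{n\pi}$ is increasing, the guarantee extends to $\gamma$ by approximation from the left.
\end{proof}

\begin{remark}\label{rem:free}
Fix $\gamma_1<0$ and let $\psi$ be equal to $\lphi(\gamma_1)$ at $\gamma_1$ and to $-\infty$ elsewhere. We obtain one policy which guarantees $\lphi(\gamma)$ for $\gamma=\gamma_1$, for $\gamma=0$ and for all $\gamma>0$. So in the long run protection against risk requires no sacrifice in the mean, although $\rho_\gamma$ is usually read as a compromise between mean and variance. Conflicts arise only between different degrees of risk aversion.
\end{remark}

\section{Ergodic Game}\label{sec:erg}\noindent
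Let $\Gamma\subset\Rb$ be an interval which contains $0$, and write $\Gamma_-:=\Gamma\cap[-\infty,0)$ and $\Gamma_+:=\Gamma\cap(0,\infty]$. Our only ergodicity assumption is:
\begin{itemize}
\item[(U)] For every $\gamma\in\Gamma$ we have $\lphi(\gamma)=\uphi(\gamma)=:\phi(\gamma)$.
\end{itemize}
By Lemma \ref{lem:diag} and symmetry, (U) says precisely that the ordinary risk-sensitive game has a uniform saddle point for each $\gamma\in\Gamma$. So it is also necessary for Theorem \ref{theo:main} below.

We first check (U) in the usual models. Let (A) denote the conditions (A1)--(A4) of \cite{br}: the correspondences $\mathbb{A}_x$ and $\mathbb{B}_x$ are compact-valued and continuous, $r$ is continuous and $Q$ is weakly continuous. Finite games satisfy (A). Under (A) and for real $\gamma$, the $n$-stage game with criterion $\rho_\gamma$ has a value $v_n(x,\gamma)$, and both players have Markovian policies which are optimal for all $x$. For $\gamma>0$ this is \cite[Theorem 3.2]{br}, where it is shown that $e^{\gamma v_n}=T_\gamma^n1$ with
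$$(T_\gamma h)(x):=\operatorname{val}_{a,b}\Big[e^{\gamma r(x,a,b)}\int h(y)\,Q(dy|x,a,b)\Big].$$
Here val is the value in randomized actions. For $\gamma<0$ the same holds with player 1 as the minimizer in val. The backward induction applies equally to $\gamma=0$ and to history-dependent opponents. Hence (U) holds at $\gamma$ whenever the span $\sup_xv_n(x,\gamma)-\inf_xv_n(x,\gamma)$ is bounded in $n$. A finite game is called {\em irreducible} if the state process is an irreducible Markov chain under every pair of deterministic stationary policies.

\begin{lemma}\label{lem:U}
Assume (A). Let $\lambda$ be a probability measure on $\mathbb{E}$ and $\delta\in(0,1)$.
\begin{itemize}
\item[a)] If $Q(\cdot|x,a,b)\ge\delta\lambda$ for all $x,a,b$, then (U) holds on $\Gamma=\{\gamma:(1-\delta)e^{|\gamma|\bar r}<1\}$. If in addition $Q(\cdot|x,a,b)\le\delta^{-1}\lambda$, then (U) holds on $\Gamma=\R$.
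\item[b)] In every finite game $\lphi(\gamma)\to\lphi(-\infty)$ as $\gamma\to-\infty$.
\item[c)] In every irreducible finite game (U) holds on $\Gamma=\Rb$.
\end{itemize}
\end{lemma}

\begin{proof}
a) For $\gamma\ne0$ let $M_n$, $m_n$ and $\ell_n$ be the supremum, the infimum and the $\lambda$-integral of $T_\gamma^n1$. Since $\ell_n\ge m_n$,
$$\frac{M_{n+1}}{m_{n+1}}\le e^{|\gamma|\bar r}\,\frac{\delta\ell_n+(1-\delta)M_n}{\delta\ell_n+(1-\delta)m_n}\le e^{|\gamma|\bar r}\Big(\delta+(1-\delta)\frac{M_n}{m_n}\Big),$$
so $M_n/m_n$ is bounded for $\gamma\in\Gamma$. Under the two-sided bound we have $M_{n+1}/m_{n+1}\le e^{|\gamma|\bar r}\delta^{-2}$. For $\gamma=0$ the spans $s_n$ of $v_n$ satisfy $s_{n+1}\le\bar r+(1-\delta)s_n$.

b) Let $q$ be the smallest positive transition probability. Given $\pi$, let $\hat\pi$ choose after each history a most likely action of $\pi$. Consider a path of length $n$ which is possible under $\hat\pi$. If player 1 uses $\pi$ and player 2 plays the actions of this path, it has probability at least $(q/|\mathbb{A}|)^n$. Thus
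$$\lV_{n\hat\pi}(-\infty)\ge\lV_{n\pi}(\gamma)-\frac n{|\gamma|}\ln\frac{|\mathbb{A}|}q,\qquad-\infty<\gamma<0,$$
and b) follows because $\lphi$ is increasing.

c) Fix $y\in\mathbb{E}$ and let $d:=|\mathbb{E}|$. If $y\in S\ne\mathbb{E}$, there is $x\notin S$ with $Q(S|x,a,b)>0$ for all $a,b$. Otherwise the complement of $S$ would be closed under some deterministic stationary pair. Hence the first hitting time $T$ of $y$ satisfies $\Pop_x^{\pi\sigma}(T\le d)\ge q^d$ and $\Eop_x^{\pi\sigma}T\le dq^{-d}$ for all $x,\pi,\sigma$. Let player 1 start an optimal $n$-stage policy at time $T$. Since $R_n\ge R_{T+n}-R_T-\bar rT$, we get
$$v_n(x,\gamma)\ge v_n(y,\gamma)-d\bar r+\frac d\gamma\ln q\quad(\gamma>0),\qquad v_n(x,0)\ge v_n(y,0)-\bar rdq^{-d}.$$
So (U) holds on $[0,\infty)$, and by symmetry on $\R$. Part b) gives $\uphi(-\infty)\le\lim_{\gamma\to-\infty}\phi(\gamma)=\lphi(-\infty)$. The point $+\infty$ is symmetric.
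\end{proof}

\begin{remark}
The ergodic model of \cite[Theorem 5.7]{br} is covered as well. Its condition (E1) requires a drift inequality for a Lyapunov function $W$, with constants $\bar\alpha<1$ and $K$, under a family of kernels which includes all bounded exponential tilts of $Q(\cdot|x,a,b)$. Tilting by large multiples of indicator functions shows that $W(X_1)\le\bar\alpha W(x)+K$ a.s. Hence the sets $\{W\le R\}$ with $R\ge K/(1-\bar\alpha)$ are never left, and every state lies in one of them. On such a set the solution of the Poisson equation obtained in \cite{br} is bounded. This gives (U) for the restricted game and the small $\gamma\neq0$ considered there. For $\gamma=0$ use Lemma \ref{lem:U} a): the minorization set of \cite{br} is absorbing and is entered after a bounded number of stages. We do not treat Lyapunov conditions as in \cite{ggpp}, under which the convergence need not be uniform on an absorbing set.
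\end{remark}

Let $\mathcal{P}_-$ be the set of increasing $\tau$-concave functions $\psi:\Gamma_-\to[0,\bar r]$ with $\psi\le\phi$. Let $\mathcal{P}_+$ be the set of increasing $\tau$-convex functions $\psi:\Gamma_+\to[0,\bar r]$ with $\psi\ge\phi$. We write $\mathbb{P}(\Gamma)$ for the set of probability measures on $\Gamma$.

\begin{lemma}\label{lem:max}
Let $\mu\in\mathbb{P}(\Gamma)$.
\begin{itemize}
\item[a)] There is $\psi_\mu^-\in\mathcal{P}_-$ which maximizes $\int_{\Gamma_-}\psi\,d\mu$ and is a maximal element of $\mathcal{P}_-$ in the pointwise order.
\item[b)] There is $\psi_\mu^+\in\mathcal{P}_+$ which minimizes $\int_{\Gamma_+}\psi\,d\mu$ and is a minimal element of $\mathcal{P}_+$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $\mathcal{P}_-$ contains $0$. By Helly's selection theorem it is sequentially compact under pointwise convergence. By bounded convergence the maximizers of the integral form a non-empty sequentially compact set. Let $(\gamma_k)$ list the rationals in $\Gamma_-$ and the left endpoint of $\Gamma_-$, if it belongs to $\Gamma_-$. Among the maximizers choose $\psi^-_\mu$ so as to maximize $\sum_k2^{-k}\psi(\gamma_k)$. Any $\psi\in\mathcal{P}_-$ with $\psi\ge\psi^-_\mu$ is again a maximizer, so it agrees with $\psi_\mu^-$ at all $\gamma_k$. Concave functions are continuous in the interior of their domain, hence $\psi=\psi_\mu^-$. Part b) is symmetric.
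\end{proof}

For $\mu,\nu\in\mathbb{P}(\Gamma)$ define $\chi_{\mu\nu}:\Gamma\to[0,\bar r]$ by
$$\chi_{\mu\nu}:=\psi_\mu^-\mbox{ on }\Gamma_-,\qquad\chi_{\mu\nu}(0):=\phi(0),\qquad\chi_{\mu\nu}:=\psi_\nu^+\mbox{ on }\Gamma_+ .$$
The following theorem is the main result of the paper.

\begin{theorem}\label{theo:main}
Assume (U). There are policies $\pi_\mu$ and $\sigma_\mu$, $\mu\in\mathbb{P}(\Gamma)$, such that the following holds for all $\mu,\nu\in\mathbb{P}(\Gamma)$.
\begin{itemize}
\item[a)] The pair $(\pi_\mu,\sigma_\mu)$ is a uniform saddle point for the criterion $\Phi_\mu$. The uniform value is
\begin{equation}\label{eq:value}
\max_{\psi\in\mathcal{P}_-}\int_{\Gamma_-}\psi\,d\mu+\mu(\{0\})\,\phi(0)+\min_{\psi\in\mathcal{P}_+}\int_{\Gamma_+}\psi\,d\mu .
\end{equation}
\item[b)] The pair $(\pi_\mu,\sigma_\nu)$ is a uniform equilibrium for $(\mu,\nu)$ with payoffs $\int\chi_{\mu\nu}\,d\mu$ and $\int\chi_{\mu\nu}\,d\nu$.
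\item[c)] For every $\gamma\in\Gamma$ we have $\frac1nV_{n\pi_\mu\sigma_\nu}(x,\gamma)\to\chi_{\mu\nu}(\gamma)$, uniformly in $x$.
\end{itemize}
In particular, every irreducible finite game has a uniform value under every monotone additive statistic.
\end{theorem}

\begin{proof}
By Theorem \ref{theo:sim} we can choose $\pi_\mu$ which guarantees $\psi_\mu^-$ on $\Gamma_-$ and $\phi$ on $\{0\}\cup\Gamma_+$. In the same way we choose $\sigma_\nu$ which guarantees $\psi_\nu^+$ on $\Gamma_+$ and $\phi$ on $\Gamma_-\cup\{0\}$.

Take arbitrary sequences $n_k\to\infty$, $x_k$, $\pi^k$ and $\sigma^k$. By Helly's theorem every subsequence has a further subsequence along which
$$\xi(\gamma):=\lim_k\frac1{n_k}V_{n_k\pi^k\sigma^k}(x_k,\gamma)$$
exists for all $\gamma\in\Gamma$. Along it the payoffs per stage under $\Phi_\mu$ and $\Phi_\nu$ converge to $\int\xi\,d\mu$ and $\int\xi\,d\nu$. By Lemma \ref{lem:rho} a) the function $\xi:\Gamma\to[0,\bar r]$ is increasing, $\tau$-concave on $\Gamma_-$ and $\tau$-convex on $\Gamma_+$.

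Suppose that $\sigma^k=\sigma_\nu$ for all $k$. The guarantee of $\sigma_\nu$ implies
\begin{equation}\label{eq:s}
\xi|_{\Gamma_-}\in\mathcal{P}_-,\qquad\xi(0)\le\phi(0),\qquad\xi\le\psi_\nu^+\mbox{ on }\Gamma_+ .
\end{equation}
Since $\psi_\mu^-$ is a maximizer in $\mathcal{P}_-$, we obtain $\int\xi\,d\mu\le\int\chi_{\mu\nu}\,d\mu$. The sequences were arbitrary, and so
$$\limsup_{n\to\infty}\frac1n\sup_{x,\pi}V_{n\pi\sigma_\nu}(x,\mu)\le\int\chi_{\mu\nu}\,d\mu .$$
If instead $\pi^k=\pi_\mu$ for all $k$, then
\begin{equation}\label{eq:p}
\xi\ge\psi_\mu^-\mbox{ on }\Gamma_-,\qquad\xi(0)\ge\phi(0),\qquad\xi|_{\Gamma_+}\in\mathcal{P}_+ ,
\end{equation}
and the same argument gives
$$\liminf_{n\to\infty}\frac1n\inf_{x,\sigma}V_{n\pi_\mu\sigma}(x,\nu)\ge\int\chi_{\mu\nu}\,d\nu .$$
Finally let $(\pi^k,\sigma^k)=(\pi_\mu,\sigma_\nu)$ for all $k$. Then both \eqref{eq:s} and \eqref{eq:p} hold. Since $\psi^-_\mu$ is maximal and $\psi_\nu^+$ is minimal, we get $\xi=\chi_{\mu\nu}$, whatever $n_k$ and $x_k$ are. This proves c) and the uniform convergence of the two payoffs. Together with the two bounds above it proves b). Part a) is the case $\nu=\mu$, and the last assertion follows from Lemma \ref{lem:U} c) and \eqref{eq:mas}.
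\end{proof}

We turn to the question when the players need not know the risk parameter at all. Put $\Lambda(\gamma):=\gamma\phi(\gamma)$.

\begin{theorem}\label{theo:univ}
Assume (U).
\begin{itemize}
\item[a)] Let $I\subset\Gamma\cap\R$ be an interval. There is a pair of policies which is a uniform saddle point for all criteria $\rho_\gamma$, $\gamma\in I$, if and only if $\Lambda$ is convex on $I$.
\item[b)] If the game is finite and $0$ is an interior point of $\Gamma$, then such a pair exists for some interval $I=(-\gamma_1,\gamma_1)$ with $\gamma_1>0$.
\end{itemize}
\end{theorem}

\begin{proof}
a) A pair has this property if and only if both policies guarantee $\phi$ on $I$. By Theorem \ref{theo:sim} this is possible if and only if $\Lambda$ is convex on $I\cap(-\infty,0)$ and on $I\cap(0,\infty)$. This is the same as convexity on $I$, because $\Lambda$ is continuous and its one-sided derivatives at $0$ are $\phi(0-)\le\phi(0+)$.

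b) We use o-minimality, in the spirit of \cite{bgv}. For real $\gamma\in\Gamma_+$ we have the Collatz--Wielandt formula (cf.\ \cite{gg})
$$e^{\Lambda(\gamma)}=\inf\big\{s>0:T_\gamma h\le sh\mbox{ for some }h:\mathbb{E}\to(0,\infty)\big\}.$$
Indeed, $T_\gamma$ is monotone and positively homogeneous, so $T_\gamma h\le sh$ implies $T_\gamma^n1=O(s^n)$. Conversely, if $s>e^{\Lambda(\gamma)}$, then $T^N_\gamma1\le s^N$ for some $N$, and $h:=\min_{0\le k<N}s^{-k}T_\gamma^k1$ satisfies $T_\gamma h\le sh$.

The inequality $T_\gamma h\le sh$ says that player 2 has randomized actions which satisfy finitely many polynomial inequalities involving $h$, $s$ and the numbers $e^{\gamma r(x,a,b)}$. Hence $\Lambda$ is definable in the real exponential field, which is o-minimal \cite{wi}. By the monotonicity theorem \cite[4.1]{dm}, applied to $\Lambda$ and its derivatives, there is an interval $(0,\gamma_1)$ on which $\Lambda$ is $C^2$ and $\Lambda''$ is everywhere positive, everywhere zero or everywhere negative. In the last case $\phi(\gamma)=\Lambda(\gamma)/\gamma$ would be strictly decreasing, because $\Lambda(0+)=0$. This is impossible, so $\Lambda$ is convex on $(0,\gamma_1)$. The left side of $0$ follows by symmetry, and a) applies.
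\end{proof}

\begin{example}
We repeat the matrix game of \cite[Example 3.6]{br} infinitely often. There is one state, player 1 chooses the row, and
$$r=\begin{pmatrix}5&3\\2&4\end{pmatrix}.$$
Let $t=e^\gamma$. Under $\rho_\gamma$ the unique optimal probabilities of the second row and of the second column in the one-stage game are
$$y(\gamma)=\frac t{1+t},\qquad z(\gamma)=1-\frac t{(1+t)^2},$$
and
$$\Lambda(\gamma)=\ln\frac{t^3(1+t^2)}{1+t}=\frac72\gamma+\ln\cosh\gamma-\ln\cosh\frac\gamma2 .$$
We have $\Lambda''(\gamma)\ge0$ if and only if $|\gamma|\le\gamma^*:=\operatorname{arcosh}(1+\sqrt3)\approx1.66$. So although $y(\gamma)$ is strictly increasing, one pair of policies is a uniform saddle point for all $\gamma\in[-\gamma^*,\gamma^*]$. No larger interval has this property. For $\mu$ on this interval the value \eqref{eq:value} is $\int\phi\,d\mu$.

If $\mu$ has compact support in $(-\infty,-\gamma^*]$, the value is instead $\phi(\hat\gamma)$, where $1/\hat\gamma=\int\gamma^{-1}\mu(d\gamma)$. The upper bound is Jensen's inequality. For the lower bound note that $\phi$ is a convex function of $\tau$ on this half-line, and apply Theorem \ref{theo:sim} to its tangent at $\hat\gamma$, restricted to the half-line.

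Now let $\Phi_\mu=\frac12(\rho_0+\rho_{-1})$. The uniform value is $\frac12(\phi(0)+\phi(-1))$, but the one-stage game has no value. Otherwise it would have a saddle point $(y,z)$, by continuity and compactness. A pure row guarantees at most $3$, while $y(-1)$ guarantees at least $\phi(-1)>3$. Thus $0<y<1$. The payoff $\frac12\Eop r-\frac12\ln\Eop e^{-r}$ is convex in $y$ and has an interior maximum, so it is constant in $y$. By strict convexity of $-\ln$ both expectations are then constant in $y$. This forces $z=z(0)=z(-1)$, a contradiction.

Markovian policies do not come close to the uniform value. Such a policy is a sequence $(y_k)$. Let $h_\gamma(y)$ be the smaller of the certainty equivalents which $y$ yields against the two columns. For each $\gamma\in\{0,-1\}$ some fixed sequence of columns gives $\rho_\gamma(R_n)=\sum_{k<n}h_\gamma(y_k)$. Let player 2 mix these two sequences, with a small weight on the one for $\gamma=-1$. We see that $(y_k)$ guarantees at most $\frac12\max_y(h_0(y)+h_{-1}(y))$. This is less than the value, because $y(0)\ne y(-1)$.
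\end{example}

\section{Finite Game without Ergodicity}\label{sec:fin}\noindent
We now drop (U) and consider an arbitrary finite game with a fixed initial state $x$. We say that it has a {\em value} under $\Phi_\mu$ if
$$\sup_\pi\inf_\sigma\liminf_{n\to\infty}\frac1nV_{n\pi\sigma}(x,\mu)=\inf_\sigma\sup_\pi\limsup_{n\to\infty}\frac1nV_{n\pi\sigma}(x,\mu).$$
A non-empty set $D\subset\mathbb{E}$ is called {\em safe} if for each $y\in D$ the set
$$\mathbb{A}_y^D:=\{a\in\mathbb{A}_y:Q(D|y,a,b)=1\mbox{ for all }b\in\mathbb{B}_y\}$$
is non-empty. For instance, $\mathbb{E}$ is safe. The {\em $D$-game} has state space $D$ and action sets $\mathbb{A}_y^D$ and $\mathbb{B}_y$. Let $v_n^D$ be its $n$-stage value and $\lphi_D$ its function $\lphi$. Define $\mathcal{P}_-^D$ like $\mathcal{P}_-$, with $\Gamma_-=[-\infty,0)$ and with $\lphi_D$ in place of $\phi$.

\begin{theorem}\label{theo:fin}
Let $\mu\in\mathbb{P}(\Rb)$.
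\begin{itemize}
\item[a)] If $\mu$ is concentrated on $[-\infty,0)$, then every finite game has the value
\begin{equation}\label{eq:fin}
\max_{D\ni x,\ D\ \mathrm{safe}}\ \ \max_{\psi\in\mathcal{P}_-^D}\int\psi\,d\mu .
\end{equation}
Both players have optimal policies, and that of player 2 can be chosen independently of $\mu$.
\item[b)] All finite games have a value under $\Phi_\mu$ if and only if $\mu$ is concentrated on one of the sets $[-\infty,0)$, $\{0\}$ and $(0,\infty]$.
\end{itemize}
\end{theorem}

\begin{proof}
a) The maximum in \eqref{eq:fin} is attained, as in Lemma \ref{lem:max}. Player 1 secures it by Theorem \ref{theo:sim}, applied to the $D$-game, and Fatou's lemma.

Let $\sigma^0$ always choose uniformly among the admissible actions. Take a safe set $D$, a rational $\gamma<0$ and integers $t\ge0$, $n\ge1$. Let $\sigma^{D,\gamma,t,n}$ follow $\sigma^0$ up to time $t$ and then start a Markovian policy which is optimal for $\rho_\gamma$ in the $n$-stage $D$-game. It is extended arbitrarily outside $D$ and after these $n$ stages. Let $\sigma^*$ mix all these policies with weights $q(D,\gamma,t)/(n(n+1))$, where $q$ is a strictly positive probability function.

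Fix $\pi$ and let $D$ be the set of states which are visited with positive probability under $\Pop_x^{\pi\sigma^0}$. A finite history from $x$ which is possible under $\pi$ and some $\sigma$ is also possible under $\pi$ and $\sigma^0$. Hence $D$ is safe and contains $x$, and after each such history $\pi$ only uses actions of the $D$-game. For $y\in D$ choose $t_y$ with $p_y:=\Pop_x^{\pi\sigma^0}(X_{t_y}=y)>0$.

Let $\gamma<0$ be rational. Since the first limit in \eqref{eq:phi} is a supremum, for each $n$ there is $y\in D$ with $v_n^D(y,\gamma)\le n\lphi_D(\gamma)$. Using $R_n\le\bar rt_y+R_{t_y+n}-R_{t_y}$ we obtain
$$\Eop_x^{\pi\sigma^*}e^{\gamma R_n}\ge\frac{q(D,\gamma,t_y)}{n(n+1)}\;p_y\,e^{\gamma\bar rt_y}\,e^{n\gamma\lphi_D(\gamma)} .$$
As $D$ is finite, it follows that $\limsup_n\frac1nV_{n\pi\sigma^*}(x,\gamma)\le\lphi_D(\gamma)$. This extends to all $\gamma\in[-\infty,0)$, because the left side is increasing and $\lphi_D$ is right-continuous; at $-\infty$ we use Lemma \ref{lem:U} b). So every pointwise limit of a subsequence of $\frac1nV_{n\pi\sigma^*}(x,\cdot)$ on $[-\infty,0)$ belongs to $\mathcal{P}_-^D$. By Helly's theorem and bounded convergence, $\limsup_n\frac1nV_{n\pi\sigma^*}(x,\mu)$ is at most \eqref{eq:fin}.

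b) For $\mu$ on $[-\infty,0)$ or on $(0,\infty]$ the value exists by a) and symmetry. For $\mu=\delta_0$ this is the theorem of Mertens and Neyman \cite{mn} that every finite risk-neutral stochastic game has a value for the long-run average reward.

Let $\mu_-,\mu_0,\mu_+$ be the masses of the three sets and suppose that none of them equals $1$. By symmetry we may assume $0<\mu_-<1$. Choose $0<\delta<(1-\mu_-)/2$. At the first stage let the players select an entry $Y$ of
$$\begin{pmatrix}1&\delta\\0&1\end{pmatrix},$$
and let the game be absorbed so that $Y$ is paid at every stage. Then $\frac1n\rho_\gamma(R_n)=\rho_{n\gamma}(Y)$. Hence the payoff per stage converges to
$$\mu_-\,\rho_{-\infty}(Y)+\mu_0\Eop Y+\mu_+\,\rho_\infty(Y).$$
The risk-neutral value of the matrix is $w=1/(2-\delta)$. Both risk-neutral optimal actions are completely mixed and equalizing, and that of player 1 is $(w,1-w)$. Put $c:=\mu_0w+\mu_+$, so that $\delta<c<1$.

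If player 1 uses both rows, the risk-neutral optimal action of player 2 yields exactly $c$. A pure row can be held to at most $\delta$. So the lower value is at most $c$. Against a pure column player 1 obtains $1$. If player 2 uses both columns, the payoffs of the two pure rows, averaged with the weights $w$ and $1-w$, give $c+w\delta\mu_-$. So the upper value is at least $\min\{1,c+w\delta\mu_-\}>c$, and the game has no value.
\end{proof}

\end{document}
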